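# When Do Prices Settle? Forward-looking Competition with Reference Effects Under Logit Demand

Claude

*Autonomous unpublished manuscript*

This work studies an oligopoly with multinomial logit (MNL) demand in which consumers judge each price against a remembered reference price, and firms anticipate how their prices move that reference. We analyze open-loop equilibria when each firm maximizes the discounted utility of its revenue. With loss-neutral consumers and logarithmic utility, equilibria exist and all of them converge geometrically to a unique steady state. This holds for any number of firms, any strength of the reference effect, and arbitrary, possibly different, discount factors. Up to affine transformations, no other smooth increasing utility has this property. For firms that maximize revenue itself, we derive two closed-form thresholds. With loss-neutral consumers, identical firms or a monopolist, and a sufficiently narrow price range around the steady state, they separate three regimes: all equilibria converge; the steady state coexists with a high–low cycle; or no equilibrium converges. When the price ceiling is high enough, revenue maximizers have no Nash equilibrium with convergent prices, even allowing for asymmetry, loss aversion, and history-dependent strategies. Finally, we bound the long-run fluctuations of log-revenue maximizers under loss aversion, and we show that a gradient algorithm learns the loss-neutral steady state from each firm's own market share.

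Key words: dynamic game, price competition, reference effect, multinomial logit model, turnpike property

---

## 1. Introduction

When consumers remember past prices, a discount raises today's demand and lowers the standard by which tomorrow's price is judged. A seller who understands this faces a dynamic problem. A basic question about that problem is whether prices eventually settle or keep moving between regular and sale levels.

For competing sellers under logit demand, Guo, Ying, Lavaei, and Shen (henceforth GYLS) answer this question for myopic learners. With loss-neutral consumers, firms that run online projected gradient ascent (`OPGA`) on their current log-revenues converge to a stationary Nash equilibrium (SNE). At an SNE, no firm can improve its revenue in the current period. A firm that values the future can still gain by raising its price and, with it, the reference price. GYLS set the cumulative objective aside as intractable. They point out that even for a single-product monopolist, it is not understood when the optimal path is static and when it is cyclic.

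In this article, we study *the same market when firms optimize their entire price paths.* Each firm maximizes the discounted sum of $v(\text{revenue})$. The two leading cases are revenue itself and its logarithm, which is the function that `OPGA` climbs. The choice of $v$ does not affect the single-period equilibrium, and we will see that it does not affect the steady state either. It does determine whether the steady state is reached.

### 1.1. Contributions

We call a market stable if an open-loop equilibrium exists from every initial reference price and all such equilibria converge.

1. *Log-revenue Objective.* Every loss-neutral market of log-revenue maximizers is stable (Theorem 1). Our bound on the convergence rate involves neither the number of firms nor their discount factors. Conversely, for each $n\ge2$, the logarithm is the only smooth increasing utility, up to affine transformations, that makes all loss-neutral $n$-firm markets stable (Theorem 2).

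2. *Revenue Objective.* For symmetric loss-neutral markets with a narrow price range, including the monopoly, we determine the long-run regime at all parameter values off two explicit thresholds (Theorem 3). Above the upper threshold, convergence fails on every price range and without symmetry. A sufficiently high ceiling also rules out convergence, even when firms can use threats (Theorem 4).

3. *Convergence Analysis.* General turnpike theorems restrict the discount rate. We use an exact identity along each firm's best response that holds at every discount factor. It yields both Theorem 1 and the sharp lower threshold in Theorem 3. It also bounds the long-run fluctuations of log-revenue maximizers under loss aversion (Theorem 5).

4. *Managerial Insights.* Staggered sales can arise among identical revenue maximizers who face one loss-neutral consumer segment, with no shocks and no punishments. When constant pricing is an equilibrium of a loss-neutral market, firms can learn it by changing one coefficient in `OPGA` (Theorem 6).

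### 1.2. Organization

Section 2 reviews related work. Section 3 presents the model, and Section 4 describes its steady states. Sections 5 and 6 treat the log-revenue and revenue objectives. Section 7 covers loss aversion and learning, and Section 8 states what remains open. The proofs are in the appendices.

## 2. Related Literature

### 2.1. Monopoly Pricing with Reference Effects

Popescu and Wu (2007) prove that optimal prices converge for loss-neutral or loss-averse consumers, under structural assumptions that logit demand need not satisfy. The discount correction in our steady-state equation is the one found in their work. Cycles are known to arise from gain-seeking (Hu et al. 2016) and from consumer heterogeneity (Chen and Nasiry 2020).

Under logit demand, Jiang et al. (2022) find that optimal paths can be static or cyclic, and Guo et al. (2025) study long-run patterns for a multi-product monopolist. The possibility of logit cycles is thus known. To our knowledge, the thresholds in Theorem 3 are new even for one firm.

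### 2.2. Price Competition with Reference Effects

Forward-looking competition has been analyzed with linear or piecewise linear demand (Kopalle et al. 1996, Fibich et al. 2003, Colombo and Labrecciosa 2021). Myopic learning is studied by Golrezaei et al. (2020) for linear demand and by GYLS for logit demand. GYLS is the closest work, and we take from it both the model and the idea of working with log-revenue.

Taking logarithms is known to turn static logit pricing into a potential game in the sense of Monderer and Shapley (1996); see Nocke and Schutz (2024). We use this idea for uniqueness and for learning. It does not give convergence of equilibrium paths, and the dynamic potential requires a common discount factor.

### 2.3. Turnpike Results for Dynamic Games

Solutions of suitably concave dynamic programs converge when the discount factor is close to one (Scheinkman 1976), but can be chaotic otherwise (Boldrin and Montrucchio 1986). For open-loop games, turnpike results have been obtained under diagonal concavity (Carlson and Haurie 1996) and displacement monotonicity (Cohen and Zitridis 2026). Grüne and Krügel (2021) treat discounted control problems through dissipativity.

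Our method adapts the multiplier technique of Zames and Falb (1968) and Willems and Brockett (1968), in which a monotone nonlinearity is tested against a signal minus a weighted average of its other values. The new step is to show that the discounted optimality conditions of reference pricing supply such a multiplier at every discount factor.

## 3. Problem Formulation

### 3.1. MNL Demand Model with Reference Effects

Firms $i\in N=\{1,\dots,n\}$ simultaneously post prices in $\mathcal P=[\underline p,\overline p]\subset(0,\infty)$ in periods $t=0,1,\dots$. At price $p_i$ and reference price $r_i$, product $i$ has mean utility

$$u_i=a_i-b_ip_i+c_i^+\max\{r_i-p_i,0\}-c_i^-\max\{p_i-r_i,0\},\tag{1}$$

where $b_i>0$ and $0<c_i^+\le c_i^-$. The market is *loss-neutral* if $c_i^+=c_i^-=:c_i$ for all $i$. Market shares and revenues are

$$d_i(\mathbf p,\mathbf r)=\frac{\exp(u_i)}{1+\sum_{j\in N}\exp(u_j)},\qquad \Pi_i(\mathbf p,\mathbf r)=p_i\,d_i(\mathbf p,\mathbf r).\tag{2}$$

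Starting from $\mathbf r^0\in\mathcal P^n$, reference prices follow

$$r_i^{t+1}=\alpha r_i^t+(1-\alpha)p_i^t,\qquad \alpha\in[0,1).\tag{3}$$

### 3.2. Equilibrium and Market Stability

Let $v:(0,\infty)\to\mathbb R$ be twice continuously differentiable with $v'>0$. Firm $i$ has discount factor $\delta_i\in(0,1)$ and objective

$$J_i=\sum_{t\ge0}\delta_i^t\,v\big(\Pi_i(\mathbf p^t,\mathbf r^t)\big).\tag{4}$$

A market is *symmetric* if $(a_i,b_i,c_i^\pm,\delta_i)$ does not depend on $i$. This includes $n=1$.

**Definition 1 (Equilibrium).** An equilibrium from $\mathbf r^0$ is a profile of price paths in which each firm's path maximizes $J_i$, given the paths of the others.

This open-loop notion suits a market in which firms do not monitor their rivals. Such a profile remains a Nash equilibrium when past prices are observed, although it need not be subgame perfect.

**Definition 2 (Stable Market).** A market is stable if an equilibrium exists from every $\mathbf r^0\in\mathcal P^n$ and the prices converge in every equilibrium.

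## 4. Properties of Steady States

For $c_i\in[c_i^+,c_i^-]$, define

$$B_i(z)=b_i+c_i\,\frac{1-z}{1-\alpha z}.\tag{5}$$

In a loss-neutral market, $B_i(0)$, $B_i(1)$, and $B_i(-1)$ are the sensitivities of utility to a sudden, a permanent, and an alternating price change, respectively.

**Proposition 1 (Steady States).** *For each choice of $(c_i)_{i\in N}$, the system*

$$p_i^\star\,B_i(\delta_i)\,\big(1-d_i(\mathbf p^\star,\mathbf p^\star)\big)=1,\qquad\forall i\in N,\tag{6}$$

*has exactly one positive solution.*

Let $\mathcal S$ be the set of these solutions. It does not depend on $v$, and it is a single point in a loss-neutral market. Setting $\delta_i=0$ in Eq. (6) recovers the SNEs of GYLS. Throughout, we assume that $\mathcal S$ lies in the interior of $\mathcal P^n$.

**Proposition 2 (Limits of Equilibria).** *If the prices in an equilibrium converge to $\mathbf p^\infty$, then $\mathbf p^\infty\in\mathcal S$, and the constant path $\mathbf p^\infty$ is an equilibrium from $\mathbf r^0=\mathbf p^\infty$.*

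Both propositions are proved in Appendix B.

## 5. Log-revenue: Global Stability

Let $\bar\gamma=\max_i c_i^-/(b_i+c_i^-)<1$, and let $\|\cdot\|$ be the Euclidean norm.

**Theorem 1 (Global Convergence of Equilibria).** *Suppose that $v=\log$ and the market is loss-neutral. An equilibrium exists from every $\mathbf r^0$, and it is unique if the discount factors are equal. For arbitrary discount factors, every equilibrium satisfies*

$$\max\big\{\|\mathbf p^t-\mathbf p^\star\|^2,\|\mathbf r^t-\mathbf p^\star\|^2\big\}\le K^2\Big(1-\frac1K\Big)^t\|\mathbf r^0-\mathbf p^\star\|^2,\qquad K=\frac{3(\overline p/\underline p)^2}{(1-\alpha)(1-\bar\gamma)^2}.\tag{7}$$

The proof, in Appendix C, compares two facts about deviations from the steady state. Summed over firms in one period, utilities and market shares move together, because logit demand is the gradient of a convex function. Summed over time for one optimizing firm, they move in opposite directions, up to a bounded term. Both can hold only if the deviations are square-summable. To prove the second fact, we smooth the reference price a second time, at a rate set by the firm's own discount factor. Since this is done firm by firm, the discount factors may differ.

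Every increasing transformation of revenue gives the same single-period equilibrium, so the logarithm may look like a mere convenience. The next theorem shows that it is essential.

**Theorem 2 (Uniqueness of the Logarithm).** *Fix $n\ge2$ and $v$. All loss-neutral $n$-firm markets are stable if and only if $v=A\log+A'$ for constants $A>0$ and $A'$. More precisely:*

- *If the relative risk aversion $-\pi v''(\pi)/v'(\pi)$ is below one at some $\pi$, then some symmetric loss-neutral market has no convergent equilibrium.*
- *If it is above one at some $\pi$, then some symmetric loss-neutral market has an equilibrium in which all firms alternate together between the floor and the ceiling.*

The two failures have different causes. A firm that tolerates revenue fluctuations gives up one period to raise the reference price and profits in the next. A firm that strongly dislikes them defends its revenue whenever its rivals discount, which can sustain a recurring price war. The proof is in Appendix D.

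## 6. Revenue: Static and Cyclic Prices

We now take $v(\pi)=\pi$. In a loss-neutral market, write $d_i^\star=d_i(\mathbf p^\star,\mathbf p^\star)$ and define

$$\Lambda_i=p_i^\star(1-2d_i^\star),\qquad \overline\Lambda_i=\frac{2}{B_i(-\sqrt{\delta_i})}.\tag{8}$$

The index $\Lambda_i$ measures the convexity of demand at the steady state. In a symmetric market we drop the subscript and also define

$$\underline\Lambda=\frac1{B(-\delta)}+\frac{\chi}{B(-1)},\qquad \chi=\begin{cases}1,&n=1,\\ 1-d^\star,&n\ge2.\end{cases}\tag{9}$$

**Theorem 3 (Three Regimes).** *Suppose that $v(\pi)=\pi$ and the market is loss-neutral. In a symmetric market, $\underline\Lambda<\overline\Lambda$, and the following hold on $\mathcal P=[p^\star-\epsilon,p^\star+\epsilon]$ for all sufficiently small $\epsilon>0$.*

*(a) If $\Lambda<\underline\Lambda$, the market is stable.*

*(b) If $\underline\Lambda<\Lambda<\overline\Lambda$, the constant path is an equilibrium from $\mathbf r^0=\mathbf p^\star$. From another initial reference price, there is an equilibrium in which prices alternate between the floor and the ceiling. For $n\ge2$, two equal groups of firms take opposite phases, and if $n$ is odd the remaining firm keeps a constant price.*

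*Without symmetry, and on any price range:*

*(c) If $\Lambda_i>\overline\Lambda_i$ for some firm $i$, no equilibrium converges.*

For patient firms with small shares ($\delta\to1$ and $d^\star\to0$), both thresholds reduce to $2c=(1+\alpha)b$. Convergence then fails once the reference effect is as strong as the direct price effect. For another example, take $n=2$, $\alpha=0$, $\delta=0.81$, and $b=1$, and choose $a$ so that $d^\star=1/4$. The regime changes at $c\approx1.17$ and at $c\approx1.50$. The proof is in Appendix E.

A wide price range permits a different deviation: post the ceiling once, then sell against the inflated reference price. Neither loss aversion nor retaliation deters it.

**Theorem 4 (Instability Under a High Ceiling).** *Suppose that $v(\pi)=\pi$, and fix all parameters except $\overline p$. Firms may randomize and may condition on any information about past play that includes their own prices. If $\overline p$ is sufficiently large, then in no Nash equilibrium, from any $\mathbf r^0$, does $\mathbf p^t-\mathbf r^t$ tend to zero in probability. In particular, prices do not converge in probability.*

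The proof is in Appendix F.

**Remark 1 (Critical ceiling).** Take a symmetric loss-neutral market with $\Lambda<\overline\Lambda$, and fix a floor sufficiently close to $p^\star$. By Proposition 2, a convergent equilibrium exists from some $\mathbf r^0$ exactly when the constant path is an equilibrium. Raising the ceiling only adds deviations. By Lemma 3 and Theorem 4, there is therefore a finite critical ceiling above $p^\star$, below which a convergent equilibrium exists and above which none does. We do not have a closed form for it.

## 7. Extensions

### 7.1. Loss-averse Consumers

Under loss aversion, $\mathcal S$ is a continuum. We obtain a bound on fluctuations that vanishes as either loss aversion or impatience disappears.

**Theorem 5 (Fluctuations Under Loss Aversion).** *Suppose that $v=\log$. An equilibrium exists from every $\mathbf r^0$, and it is unique if the discount factors are equal. For every equilibrium and every $\mathbf p^\star\in\mathcal S$,*

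$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\mathbf p^t-\mathbf p^\star\|^2\le\frac{4\overline p^{\,4}}{(1-\alpha)^2(1-\bar\gamma)^3}\sum_{i\in N}(1-\delta_i)^2(c_i^--c_i^+)^2.\tag{10}$$

### 7.2. Learning from First-order Feedback

In a loss-neutral market, consider the update

$$p_i^{t+1}=\mathtt{Proj}_{\mathcal P}\Big(p_i^t+\eta\Big[\frac1{p_i^t}-B_i(\delta_i)\big(1-d_i(\mathbf p^t,\mathbf r^t)\big)\Big]\Big).\tag{11}$$

This is `OPGA` with $b_i+c_i$ replaced by $B_i(\delta_i)$. A firm needs only its own share, its own parameters, and $\alpha$. We also allow $\delta_i=1$ in Eqs. (6) and (11), again with an interior steady state.

We compare a firm's play with every alternative price path, holding the rivals' realized prices fixed and *recomputing its reference prices along the alternative path*. This benchmark is in the spirit of policy regret (Arora et al. 2012).

**Theorem 6 (Learning the Steady State).** *In a loss-neutral market, let all firms follow Eq. (11) with a sufficiently small $\eta>0$. Then prices and reference prices converge geometrically to $\mathbf p^\star$. Moreover:*

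*(a) If all $\delta_i<1$ and the constant path $\mathbf p^\star$ is an equilibrium, then the most a firm can gain by changing its path from period $t$ on, discounted to period $t$, decays geometrically in $t$.*

*(b) If all $\delta_i=1$, then each firm's regret in cumulative log-revenue over $T$ periods, against all price paths, is bounded uniformly in $T$.*

The hypothesis of part (a) always holds for $v=\log$. By Proposition 2, it holds for any $v$ whenever some equilibrium converges. In contrast with part (b), an algorithm that converges to an interior SNE has linear regret against this benchmark, because long-run log-revenue has slope $c_i(1-d_i)>0$ there. Theorems 5 and 6 are proved in Appendices G and H.

## 8. Conclusion

The stability that myopic learners enjoy in loss-neutral logit markets carries over to all forward-looking oligopolies exactly when the objective is logarithmic. For revenue maximizers, stability depends on the convexity of demand and on the price range, and we have located the transitions for symmetric markets with narrow ranges.

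Three questions remain open. We have not shown that equilibrium paths converge under loss aversion. We have no formula for the critical ceiling in Remark 1. Finally, our convergence results concern open-loop equilibria, and Markov perfect equilibria may behave differently.

---

## Appendix A. Optimality Conditions and the Main Identity

The set of price paths is convex and compact in the product topology, and $J_i$ is jointly continuous in the paths and $\mathbf r^0$. We use two standard facts about compact convex subsets of locally convex spaces:

- A game with continuous payoffs that are concave in each player's own strategy has a pure equilibrium (Glicksberg 1952).
- For a continuous function that is affine in each of two arguments, the maximum and minimum can be exchanged (Sion 1958).

Since $\delta_i>0$, the tail of an equilibrium from period $t$ is an equilibrium from $\mathbf r^t$.

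When treating one firm, we drop its index and write time as a subscript. Let $g(z)=\max\{c^+z,c^-z\}$, so that $u=a-bp-g(p-r)$. Put

$$q_t=1-d_t,\qquad m_t=\Pi_tv'(\Pi_t),\qquad G_t=m_tq_t.$$

**Lemma 1 (Optimality Conditions).** *Along a best response, there are $s_t\in\partial g(p_t-r_t)$ such that*

$$\kappa_t:=\sum_{j\ge0}(\alpha\delta)^js_{t+j}G_{t+j},\qquad D_t:=\frac{m_t}{p_t}-(b+s_t)G_t+\delta(1-\alpha)\kappa_{t+1}\tag{A.1}$$

*satisfy $D_t(p-p_t)\le0$ for all $p\in\mathcal P$ and all $t$. In a loss-neutral market, these conditions are also sufficient if the objective is concave.*

*Proof.* Let $\xi_t=p_t'-p_t$ for another feasible path. Moving in direction $\xi$ changes $p_t-r_t$ at the rate $\xi_t-(1-\alpha)\sum_{j<t}\alpha^{t-1-j}\xi_j$. We have $\partial\log d/\partial u=q$ and $G_t>0$. By dominated convergence, the one-sided derivative of $J$ is the minimum, over sequences $s_t\in\partial g(p_t-r_t)$, of

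$$\sum_t\delta^t\Big[\frac{m_t\xi_t}{p_t}-G_t\Big((b+s_t)\xi_t-s_t(1-\alpha)\sum_{j<t}\alpha^{t-1-j}\xi_j\Big)\Big]=\sum_t\delta^tD_t\xi_t.\tag{A.2}$$

This minimum is nonpositive for every feasible $\xi$. By the minimax theorem, a single sequence $(s_t)$ makes Eq. (A.2) nonpositive for all of them. Taking $\xi$ supported on one period gives the conditions. Under loss-neutrality, Eq. (A.2) is the derivative itself, which gives sufficiency. □

Fix $\mathbf p^\star\in\mathcal S$ and the corresponding $c\in[c^+,c^-]$. Stars denote steady-state values, with $\kappa^\star=cG^\star/(1-\alpha\delta)$, and tildes denote deviations from them. Set

$$\beta=b+c,\qquad \gamma=c/\beta,\qquad \theta=\alpha+(1-\alpha)\gamma,$$

$$x_t=p_t-p^\star,\qquad \rho_t=r_t-p^\star,\qquad y_t=u_t-u^\star.$$

The second smoothing of the reference price is

$$\zeta_0=\rho_0,\qquad \zeta_{t+1}=\delta\theta\,\zeta_t+(1-\delta)\rho_{t+1}.\tag{A.3}$$

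The weights sum to less than one, so $\zeta_t$ and $\gamma\zeta_t$ lie in the interval $\mathcal P-p^\star$. Lemma 1 therefore gives

$$D_t(x_t-\gamma\zeta_t)\ge0.\tag{A.4}$$

**Lemma 2 (Main Identity).** *Along a best response, let*

$$f_t=\frac{m^\star}{p^\star}-\frac{m_t}{p_t}+D_t,\qquad \nu_t=(s_t-c)G_t,\qquad S_t=(\rho_t-\zeta_t)\tilde\kappa_t.$$

*Then $S_0=0$, the sequence $S_t$ is bounded, and*

$$y_t\tilde G_t+S_{t+1}-S_t=f_t(x_t-\gamma\zeta_t)+(1-\gamma)\nu_t\zeta_t+G^\star(s_t-c)(p_t-r_t).\tag{A.5}$$

*The last term is nonnegative. The last two terms vanish under loss-neutrality.*

*Proof.* Eq. (6) says that $m^\star/p^\star=\beta G^\star-\delta(1-\alpha)\kappa^\star$. Hence Eq. (A.1) gives

$$-\beta\tilde G_t=f_t+\nu_t-\delta(1-\alpha)\tilde\kappa_{t+1}.\tag{A.6}$$

Substituting this into $\tilde\kappa_t=c\tilde G_t+\nu_t+\alpha\delta\tilde\kappa_{t+1}$ yields

$$\tilde\kappa_t=\delta\theta\tilde\kappa_{t+1}-\gamma f_t+(1-\gamma)\nu_t.\tag{A.7}$$

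Let $w_t=x_t-\gamma\rho_t$ and $\psi_t=\rho_t-\zeta_t$. By Eqs. (3) and (A.3),

$$\rho_{t+1}=\theta\rho_t+(1-\alpha)w_t,\qquad \psi_{t+1}=\delta\theta\psi_t+\delta(1-\alpha)w_t,\qquad\psi_0=0.\tag{A.8}$$

Eqs. (A.7) and (A.8) give

$$S_{t+1}-S_t=\delta(1-\alpha)w_t\tilde\kappa_{t+1}+\psi_t\big(\gamma f_t-(1-\gamma)\nu_t\big).$$

Write $z_t=p_t-r_t$. Since $g(z_t)=s_tz_t$, we have $y_t=-\beta w_t-(s_t-c)z_t$. By Eq. (A.6),

$$y_t\tilde G_t=w_t\big(f_t+\nu_t-\delta(1-\alpha)\tilde\kappa_{t+1}\big)-(s_t-c)z_t\tilde G_t.$$

Add the last two displays and use

$$w_t+\gamma\psi_t=x_t-\gamma\zeta_t,\qquad w_t-(1-\gamma)\psi_t=z_t+(1-\gamma)\zeta_t.$$

This gives Eq. (A.5). Finally, $(s_t-c)z_t=g(z_t)-cz_t\ge0$, and all sequences are bounded because $\mathcal P$ is compact. □

## Appendix B. Proofs of Propositions

*Proof of Proposition 1.* Write $k_i=B_i(\delta_i)>0$ and

$$\Psi(\mathbf p)=\sum_i\Big(\frac{b_i}{k_i}\log p_i-b_ip_i\Big)-\log\Big(1+\sum_j\exp(a_j-b_jp_j)\Big).$$

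This function is strictly concave on $(0,\infty)^n$ and tends to $-\infty$ at the boundary and at infinity. Its partial derivatives are

$$\partial_i\Psi=\frac{b_i}{k_i}\Big[\frac1{p_i}-k_i\big(1-d_i(\mathbf p,\mathbf p)\big)\Big].\tag{B.1}$$

Thus Eq. (6) characterizes its unique maximizer. □

*Proof of Proposition 2.* The reference prices also converge to $\mathbf p^\infty$. The tails of the equilibrium are equilibria and converge to the constant path, so that path is an equilibrium by continuity.

Apply Lemma 1 to it, and set $c=(1-\alpha\delta)\sum_j(\alpha\delta)^js_j\in[c^+,c^-]$ for each firm. The identity (A.2) with $\xi\equiv1$ gives

$$(1-\delta)\sum_t\delta^tD_t=m\big[1/p^\infty-B(\delta)q\big].$$

By Eq. (B.1), $\mathbf p^\infty$ maximizes the corresponding $\Psi$ over $\mathcal P^n$. The unconstrained maximizer lies in $\mathcal P^n$, so the two coincide. □

## Appendix C. Proof of Theorem 1

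Steps 1 and 2 allow $c_i^+\le c_i^-$, for later use. Since $v=\log$, we have $m_t=1$ and $G_t=q_t$.

**Step 1: Existence and uniqueness.** The function $\log d_i$ is increasing and concave in $u_i$, and $u_i^t$ is concave in firm $i$'s path. Hence $J_i$ is concave in that path, and an equilibrium exists.

With a common $\delta$, define

$$\Phi=\sum_t\delta^t\Big[\sum_i(\log p_i^t+u_i^t)-\log\Big(1+\sum_j\exp(u_j^t)\Big)\Big].$$

Compare an equilibrium with any different profile, marked by hats. The bracket is concave in $(\mathbf p,\mathbf u)$ and strictly concave in $\mathbf p$, so

$$\hat\Phi-\Phi<\sum_{i,t}\delta^t\Big[\frac{\hat p_i^t-p_i^t}{p_i^t}+q_i^t(\hat u_i^t-u_i^t)\Big]\le\sum_{i,t}\delta^tD_i^t(\hat p_i^t-p_i^t)\le0.$$

The middle step uses the subgradient inequality for $g$ and Eq. (A.2). Every equilibrium is therefore the unique maximizer of $\Phi$.

**Step 2: A summed inequality.** On $\mathcal P-p^\star$, let $F(x)=x/p^\star-\log(1+x/p^\star)$. This function is convex, and

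$$\frac{x^2}{2\overline p^{\,2}}\le F(x)\le\frac{x^2}{2\underline p^2}.\tag{C.1}$$

We have $f_t=F'(x_t)+D_t$. By Eq. (A.4) and convexity,

$$f_t(x_t-\gamma\zeta_t)\ge F(x_t)-F(\gamma\zeta_t)\ge F(x_t)-\gamma F(\zeta_t).\tag{C.2}$$

Any convex $\phi\ge0$ with $\phi(0)=0$ satisfies

$$\phi(\rho_{t+1})\le\alpha\phi(\rho_t)+(1-\alpha)\phi(x_t),\qquad \phi(\zeta_{t+1})\le\delta\theta\phi(\zeta_t)+(1-\delta)\phi(\rho_{t+1}).$$

Let $\omega=(1-\delta)/(1-\delta\theta)\le1$. Summing these inequalities gives

$$\sum_{t<T}\phi(\rho_t)\le\frac{\phi(\rho_0)}{1-\alpha}+\sum_{t<T}\phi(x_t),\qquad \sum_{t<T}\phi(\zeta_t)\le\frac{2\phi(\rho_0)}{1-\theta}+\omega\sum_{t<T}\phi(x_t).\tag{C.3}$$

The share vector is the gradient of the convex function $\log(1+\sum_j\exp u_j)$. Thus, in every period,

$$\sum_iy_i^t\tilde G_i^t=-\sum_i(u_i^t-u_i^\star)(d_i^t-d_i^\star)\le0.$$

Now sum Eq. (A.5) over firms and over $t<T$. Apply Eq. (C.2), Eq. (C.3) with $\phi=F$, and the bound $|\nu_i^t|\le\Delta_i:=c_i^--c_i^+$. We obtain

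$$\sum_i(1-\gamma_i)\sum_{t<T}F_i(x_i^t)\le\sum_i\Big[\frac{2F_i(\rho_i^0)}{1-\theta_i}+S_i^T+(1-\gamma_i)\Delta_i\sum_{t<T}|\zeta_i^t|\Big].\tag{C.4}$$

**Step 3: The rate.** Under loss-neutrality $\Delta_i=0$, so the right-hand side of Eq. (C.4) is bounded in $T$. Hence $\mathbf x^t\to0$. It follows that $\rho_i^t\to0$ and $\zeta_i^t\to0$, and so $S_i^T\to0$.

Let $T\to\infty$, and use Eq. (C.1) and $1-\theta_i=(1-\alpha)(1-\gamma_i)$. This gives the first bound below, and Eq. (C.3) with $\phi(x)=x^2$ then gives the second:

$$\sum_{t\ge0}\|\mathbf x^t\|^2\le\frac{2K}3\|\boldsymbol\rho^0\|^2,\qquad\sum_{t\ge0}\|\boldsymbol\rho^t\|^2\le K\|\boldsymbol\rho^0\|^2.$$

Both bounds apply to every tail of the equilibrium. Thus $R_t=\sum_{j\ge t}\|\boldsymbol\rho^j\|^2$ satisfies

$$R_{t+1}=R_t-\|\boldsymbol\rho^t\|^2\le(1-1/K)R_t.$$

Therefore $\|\boldsymbol\rho^t\|^2\le K(1-1/K)^t\|\boldsymbol\rho^0\|^2$. Since $\|\mathbf x^t\|^2\le K\|\boldsymbol\rho^t\|^2$, Eq. (7) follows. □

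## Appendix D. Proof of Theorem 2

This proof and the next use Lemmas 3 and 4 from Appendix I. Sufficiency follows from Theorem 1.

If $v$ is not of the stated form, then $\pi v'(\pi)$ is not constant. Hence $\tau:=1+\pi v''(\pi)/v'(\pi)\ne0$ at some $\pi>0$. Given $d\in(0,1/n)$ and $\delta\in(0,1)$, set

$$q=1-d,\qquad p^\star=\frac\pi d,\qquad k=\frac1{p^\star q},\qquad\alpha=0,\qquad b=\frac k2,\qquad c=\frac{k}{2(1-\delta)}.$$

Choose $a$ so that $\exp(a-bp^\star)=d/(1-nd)$. Then $B(\delta)=k$, and this symmetric market has steady-state price $p^\star$, share $d$, and revenue $\pi$. The ratio

$$\frac{B(z)}k=\frac12+\frac{1-z}{2(1-\delta)}$$

does not depend on $d$. As $\delta\to1$, it tends to infinity uniformly for $z\in[-1,0]$.

**Case $\tau>0$.** Choose $d$ with $d/q<\tau$. For $\delta$ close to one, the function in Eq. (I.1) satisfies $\varphi(B(-\sqrt\delta))>0$. By Lemma 3(a), no equilibrium converges.

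**Case $\tau<0$.** Here $\varphi<0$ everywhere. Choose $\delta$ so that $1+\tau(B(-\delta)/k-1)<0$. As $d\uparrow1/n$, we have $h=d(1-nd)\to0$, and the quantity in Eq. (I.3) satisfies

$$\frac{\Gamma(h)}{k^2}\to\Big(1-\frac1n\Big)^2\Big[1+\tau\Big(\frac{B(-\delta)}k-1\Big)\Big]<0.$$

For $d$ close to $1/n$, Lemma 4(a) gives the synchronized cycle. □

## Appendix E. Proof of Theorem 3

Write $d=d^\star$, $q=1-d$, and $k=B(\delta)$, so that $\Lambda=(1-2d)/(qk)$. For revenue, $\tau=1$, and for real $B>0$ Eq. (I.1) becomes

$$\varphi(B)=kB^2\,(\Lambda-2/B).$$

Part (c) now follows from Lemma 3(a). Assume from here on that the market is symmetric, and define

$$W(z)=\frac1{B(z)}=\frac1\beta\Big(1+\frac{(1-\alpha)\gamma z}{1-\theta z}\Big).$$

**Order of the thresholds.** The value $W(-s)$ is an increasing affine function of $1/(1+\theta s)$. The latter is strictly concave in $\log s$ for $0<s\le1$. Hence

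$$\underline\Lambda\le W(-\delta)+W(-1)<2W(-\sqrt\delta)=\overline\Lambda.$$

In cases (a) and (b), Lemma 3(b) therefore applies. Equilibria exist from every $\mathbf r^0$, and the constant path is an equilibrium from $\mathbf p^\star$.

Let $H=dI-d^2\mathbf 1\mathbf 1^\top$ be the Jacobian of shares with respect to utilities at the steady state. It is positive definite. Its largest eigenvalue $h$ is $d$ if $n\ge2$ and $dq$ if $n=1$, so $\chi=dq/h$.

**Part (b).** With $\tau=1$, Eq. (I.3) simplifies to

$$\Gamma(h)=\frac{hqk}{d}\,B(-1)B(-\delta)\,(\underline\Lambda-\Lambda)<0.$$

Apply Lemma 4(a) if $n=1$ and Lemma 4(b) if $n\ge2$.

**Part (a).** Fix an equilibrium. For $\lambda\in\{\delta,1\}$, let $\mathcal W_\lambda$ be the causal convolution on $t\ge0$ whose coefficients are those of the power series $W(\lambda z)$. Since $w_t=-y_t/\beta$, Eq. (A.8) gives

$$x_t=-(\mathcal W_1y)_t+\gamma\theta^t\rho_0,\qquad x_t-\gamma\zeta_t=-(\mathcal W_\delta y)_t.\tag{E.1}$$

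For revenue, $m_t=p_td_t$. Therefore $f_t=D_t-\tilde d_t$ and

$$\tilde G_t=dq\,x_t+p_t(1-d_t-d)\tilde d_t.$$

Eqs. (A.4) and (A.5) imply

$$-y_t\tilde G_t-\tilde d_t(x_t-\gamma\zeta_t)\le S_{t+1}-S_t.\tag{E.2}$$

On the narrow range, $p_t(1-d_t-d)=\Lambda+\mathcal O(\epsilon)$ and $\tilde{\mathbf d}^t=H\mathbf y^t+\mathcal O(\epsilon\|\mathbf y^t\|)$. Let $\langle\cdot,\cdot\rangle_T$ be the inner product over firms and periods $t<T$. The operators $\mathcal W_\lambda$ are bounded in its norm, uniformly in $T$. Summing Eq. (E.2) and using Eq. (E.1) gives

$$dq\langle\mathbf y,\mathcal W_1\mathbf y\rangle_T+\langle H\mathbf y,\mathcal W_\delta\mathbf y\rangle_T-\Lambda\langle H\mathbf y,\mathbf y\rangle_T\le C+C\epsilon\|\mathbf y\|_T^2,\tag{E.3}$$

where $C$ is independent of $T$ and of small $\epsilon$.

The real Möbius map $W$ is increasing on $[-1,1]$. It sends the circle $|z|=\lambda$ to the circle with diameter $[W(-\lambda),W(\lambda)]$. Applying Parseval's identity to a sequence $\xi$ truncated at $T$, and using causality, we get

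$$\langle\xi,\mathcal W_\lambda\xi\rangle_T\ge W(-\lambda)\|\xi\|_T^2.$$

Use this with $\xi=\mathbf y$ and with $\xi=H^{1/2}\mathbf y$, noting that $\mathcal W_\delta$ commutes with $H^{1/2}$. The left-hand side of Eq. (E.3) is then at least

$$\Big(dq\,W(-1)-h\max\{\Lambda-W(-\delta),0\}\Big)\|\mathbf y\|_T^2.$$

The coefficient is positive because $\Lambda<\underline\Lambda$. For small $\epsilon$, it follows that $\sum_t\|\mathbf y^t\|^2<\infty$. Eq. (E.1) then gives $\mathbf x^t\to0$. □

## Appendix F. Proof of Theorem 4

Suppose that $\mathbf p^t-\mathbf r^t\to0$ in probability in some Nash equilibrium. The events $E_t=\{\max_j|p_j^t-r_j^t|\le1\}$ then have probability tending to one. On $E_t$,

$$u_j^t\le a_j+c_j^+-b_jp_j^t,\qquad\text{so}\qquad\Pi_j^t\le\exp(a_j+c_j^+)/b_j.$$

Hence each firm's expected payoff from period $t$ on, discounted to $t$, has limit superior at most a constant $M$ that does not depend on $\overline p$.

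Let $\beta_i^+=b_i+c_i^+$ and $\lambda=(1-\alpha)c_1^+/4$. Consider the following $n+1$ deviations. Each follows the equilibrium strategy before period $t$ and is arbitrary after the periods specified.

- For each $i$, firm $i$ posts $\max\{\underline p,\,c_i^+r_i^t/(2\beta_i^+)\}$ in period $t$.
- Firm 1 posts $\overline p$ in period $t$ and $2\lambda\overline p/\beta_1^+$ in period $t+1$.

These are feasible for large $\overline p$. Since moves are simultaneous, none of them changes the rivals' prices in period $t$. On $E_t$, there are two cases.

**Case 1: $c_i^+r_i^t\ge\lambda\overline p$ for some $i$.** For large $\overline p$, firm $i$'s one-period deviation gives it utility at least $a_i+\lambda\overline p/2$, while each rival's utility is at most $a_j+c_j^+$. Its share is then at least $1/2$, and its revenue is at least $\lambda\overline p/(4\beta_i^+)$.

**Case 2: $c_j^+r_j^t<\lambda\overline p$ for all $j$.** Under the two-period deviation, $c_1^+r_1^{t+1}\ge4\lambda\overline p$, so $u_1^{t+1}\ge a_1+2\lambda\overline p$. Each rival has $r_j^{t+1}\le r_j^t+1$. Whatever price it posts in response, its utility is at most $a_j+c_j^++\lambda\overline p$. For large $\overline p$, firm 1 earns at least $\lambda\overline p/\beta_1^+$ in period $t+1$.

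Revenues are nonnegative. The expected continuation payoffs of the $n+1$ deviations therefore sum to at least $\lambda'\overline p\Pr(E_t)$, where $\lambda'>0$ does not depend on $\overline p$. No deviation is profitable, so letting $t\to\infty$ gives $\lambda'\overline p\le(n+1)M$. This fails for large $\overline p$.

Finally, if the bounded prices converge in probability, they converge in mean, and so do the reference prices, to the same limit. This gives the last claim. □

## Appendix G. Proof of Theorem 5

Existence and uniqueness were shown in Step 1 of Appendix C. In Eq. (C.4), apply Eq. (C.1) and Eq. (C.3) with $\phi=|\cdot|$. This gives

$$\sum_i(1-\gamma_i)\sum_{t<T}\Big[\frac{(x_i^t)^2}{2\overline p^{\,2}}-\Delta_i\omega_i|x_i^t|\Big]\le C,$$

with $C$ independent of $T$. Since $\Delta\omega|x|\le x^2/(4\overline p^{\,2})+\overline p^{\,2}\Delta^2\omega^2$, we obtain

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\mathbf x^t\|^2\le\frac{4\overline p^{\,4}}{1-\bar\gamma}\sum_i\Delta_i^2\omega_i^2.$$

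The bound $\omega_i\le(1-\delta_i)/\big((1-\alpha)(1-\bar\gamma)\big)$ completes the proof. □

## Appendix H. Proof of Theorem 6

Use the inner product $\langle\mathbf x,\mathbf x'\rangle_*=\sum_i(b_i/k_i)x_ix_i'$, where $k_i=B_i(\delta_i)$. Coordinatewise projection is nonexpansive in its norm. Let $\mathbf V(\mathbf p,\mathbf r)$ be the vector of brackets in Eq. (11). By Eq. (B.1) and the curvature of the logarithms in $\Psi$,

$$\langle\mathbf V(\mathbf p,\mathbf p),\mathbf p-\mathbf p^\star\rangle_*\le-\mu\|\mathbf p-\mathbf p^\star\|_*^2,\qquad\mu=1/\overline p^{\,2}.$$

Choose $L$ so that, on $\mathcal P^n$,

$$\|\mathbf V(\mathbf p,\mathbf p)\|_*\le L\|\mathbf p-\mathbf p^\star\|_*,\qquad\|\mathbf V(\mathbf p,\mathbf r)-\mathbf V(\mathbf p,\mathbf p)\|_*\le L\|\mathbf p-\mathbf r\|_*.$$

Put $X_t=\|\mathbf p^t-\mathbf p^\star\|_*$ and $Z_t=\|\mathbf p^t-\mathbf r^t\|_*$. For $\eta\le\mu/L^2$,

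$$X_{t+1}\le(1-\eta\mu/2)X_t+\eta LZ_t,\qquad Z_{t+1}\le\alpha Z_t+\eta L(X_t+Z_t).$$

For small $\eta$, we also have $\alpha+\eta L+4\eta L^2/\mu\le1-\eta\mu/4$. Then $X_t+\mu Z_t/(4L)$ contracts by the factor $\lambda=1-\eta\mu/4$ in each period. This proves geometric convergence.

**Part (a).** Consider any path of firm $i$ from period $t$. Replace $r_i^t$ and the rivals' utilities by their steady-state values. By Lipschitz continuity, the discounted payoff changes by $\mathcal O(\lambda^t)$, uniformly over paths. After the replacement, the payoff is at most $v(\Pi_i^\star)/(1-\delta_i)$, since the constant path is an equilibrium. The realized payoff is within $\mathcal O(\lambda^t)$ of the same number.

**Part (b).** Replacing the rivals' utilities by their steady-state values changes cumulative log-revenue by $\mathcal O(1)$. After the replacement, concavity and $1/p^\star=bq^\star$ give, for any path,

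$$\sum_{t<T}\log\frac{\Pi_t}{\Pi^\star}\le\sum_{t<T}\Big(\frac{x_t}{p^\star}+q^\star y_t\Big)=-cq^\star\sum_{t<T}(p_t-r_t)=-\frac{cq^\star(r_T-r_0)}{1-\alpha}.$$

The right-hand side is bounded, and the realized total is $T\log\Pi^\star+\mathcal O(1)$. □

## Appendix I. Supporting Lemmas

Here the market is loss-neutral. For a given firm, let $d$ and $q=1-d$ be steady-state values, and let $k=B(\delta)$, so that $1/p^\star=qk$. Define

$$\tau=1+\frac{\Pi^\star v''(\Pi^\star)}{v'(\Pi^\star)},\qquad\varphi(B)=\tau|B-k|^2-k^2-\frac dq|B|^2\quad(B\in\mathbb C).\tag{I.1}$$

**Lemma 3 (Curvature).**

*(a) If $\varphi(B(-\sqrt\delta))>0$ for some firm, no equilibrium converges.*

*(b) Suppose that the market is symmetric, $\tau\le1$, and $\varphi(B(-\sqrt\delta))<0$. On $\mathcal P=[p^\star-\epsilon,p^\star+\epsilon]$ with $\epsilon$ small, each objective is concave in the firm's own path, for all rival paths and initial reference prices. Equilibria therefore exist from every $\mathbf r^0$, and the constant path is an equilibrium from $\mathbf p^\star$.*

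*Proof.* A bounded perturbation $\xi$ of the firm's prices changes its utilities by $-\upsilon$, where $\upsilon$ is the causal convolution of $\xi$ with the coefficients of $B(z)$. Let $\tau_t$ be defined as $\tau$, but at revenue $\Pi_t$. The second derivative of $J$ in direction $\xi$ is

$$Q(\xi)=\sum_t\delta^tm_t\Big[\tau_t\Big(\frac{\xi_t}{p_t}-q_t\upsilon_t\Big)^2-\frac{\xi_t^2}{p_t^2}-d_tq_t\upsilon_t^2\Big].\tag{I.2}$$

Put $\hat\xi_t=\delta^{t/2}\xi_t$ and $\hat\upsilon_t=\delta^{t/2}\upsilon_t$. Then $\hat\upsilon$ is the convolution of $\hat\xi$ with the coefficients of $B(\sqrt\delta z)$, which decay geometrically. At the steady state,

$$Q(\xi)=m^\star q^2\sum_t\Big[\tau(k\hat\xi_t-\hat\upsilon_t)^2-k^2\hat\xi_t^2-\frac dq\hat\upsilon_t^2\Big].$$

(a) Take $\hat\xi_t=(-1)^t$ for $t<T$ and zero afterward. The sequence $\hat\upsilon-B(-\sqrt\delta)\hat\xi$ has $\ell^1$-norm bounded in $T$. Thus

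$$Q(\xi)=Tm^\star q^2\varphi\big(B(-\sqrt\delta)\big)+\mathcal O(1),$$

which is positive for large $T$. Since $\xi$ has finite support and $p^\star$ is interior, the constant path is not a best response. Proposition 2 gives the claim.

(b) The map $B$ sends $|z|=\sqrt\delta$ to a circle centered on the real axis. On that circle $\varphi$ is an affine function of $\operatorname{Re}B$, so its maximum is attained at one of the points $B(\pm\sqrt\delta)$. Since $0<B(\sqrt\delta)<k$ and $\tau\le1$, we have $\varphi(B(\sqrt\delta))<0$. Hence $\varphi$ is negative on the whole circle.

By Parseval's identity, $Q(\xi)\le-\mu_0\sum_t\hat\xi_t^2$ at the steady state, for some $\mu_0>0$. As $\epsilon\to0$, the coefficients in Eq. (I.2) approach their steady-state values uniformly over periods and feasible profiles. Also $\sum_t\hat\upsilon_t^2\le C\sum_t\hat\xi_t^2$. Hence $Q\le0$ at every feasible profile when $\epsilon$ is small. The remaining claims follow from Glicksberg's theorem and Lemma 1. □

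**Lemma 4 (High–low Equilibria).** *Assume the hypotheses of Lemma 3(b), and let*

$$\Gamma(h)=q^2k^2+hB(-1)B(-\delta)+\tau q\Big(qk-\frac hdB(-1)\Big)\big(B(-\delta)-k\big).\tag{I.3}$$

*For all small $\epsilon$ and a suitable $\mathbf r^0$, the following hold.*

*(a) If $\Gamma(d(1-nd))<0$, there is an equilibrium in which all firms alternate together between the floor and the ceiling.*

*(b) If $n\ge2$ and $\Gamma(d)<0$, there is an equilibrium in which two groups of $\lfloor n/2\rfloor$ firms alternate in opposite phases, and any remaining firm keeps a constant price.*

*Proof.* In case (a), let $\boldsymbol\sigma=\mathbf 1$. In case (b), let $\boldsymbol\sigma$ have $\lfloor n/2\rfloor$ entries equal to $1$, as many equal to $-1$, and one zero if $n$ is odd. Then $\boldsymbol\sigma$ is an eigenvector of $H=dI-d^2\mathbf 1\mathbf 1^\top$, with eigenvalue $h=d(1-nd)$ in case (a) and $h=d$ in case (b). Set

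$$x_i^t=\epsilon\sigma_i(-1)^t,\qquad\rho_i^t=-\frac{1-\alpha}{1+\alpha}\,x_i^t.$$

These paths are feasible, satisfy Eq. (3), and give $y_i^t=-B(-1)x_i^t$.

A firm with $\sigma_i=0$ needs a small adjustment. The sum $\sum_{j\ne i}\exp(u_j^t)$ that it faces is constant in time and within $\mathcal O(\epsilon^2)$ of its steady-state value. By the implicit function theorem, its equation $pk(1-d_i)=1$, with its reference price equal to $p$, has a solution $p=p^\star+\mathcal O(\epsilon^2)$. Give the firm this constant price and reference price. Its $D_t$ is then zero, and the other firms' shares change by $\mathcal O(\epsilon^2)$.

For a firm with $\sigma_i\ne0$, up to errors $o(\epsilon)$ that are uniform in $t$,

$$\tilde q_t=hB(-1)x_t,\qquad\frac{\tilde m_t}{m^\star}=\tau\Big(qk-\frac hdB(-1)\Big)x_t.$$

The linear map $(G_t)\mapsto(\beta G_t-\delta(1-\alpha)\kappa_{t+1})$ multiplies constant sequences by $k$ and alternating sequences by $B(-\delta)$. Substituting into Eq. (A.1) gives

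$$\frac{D_t}{m^\star}=qk\frac{\tilde m_t}{m^\star}-q^2k^2x_t-B(-\delta)\Big(q\frac{\tilde m_t}{m^\star}+\tilde q_t\Big)+o(\epsilon)=-\Gamma(h)x_t+o(\epsilon).$$

Since $\Gamma(h)<0$, the derivative $D_t$ is positive at the ceiling and negative at the floor. Every firm therefore meets the conditions of Lemma 1. By the concavity in Lemma 3(b), every firm is playing a best response. □
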